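# A reflection principle for the duality gap and the distance to solvability in linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when a linear optimization problem and its dual cannot be made simultaneously consistent by small perturbations of the data $\theta=(A,b,c)$, that is, when the duality gap function is identically $+\infty$ near $\theta$. We treat conic problems in Banach spaces whose two cones are not both subspaces, and linear semi-infinite problems with bounded coefficients. There are exactly three possible causes: the primal problem is stably inconsistent, the dual problem is stably inconsistent, or the reflected data $(A,-b,-c)$ are stably primal-dual *consistent*. If $\mu$ is the largest of the three corresponding stability radii, the distance $r$ from $\theta$ to primal-dual consistency satisfies $\mu\le r\le 6\sqrt{\mu\|\theta\|}$. The square root is also a computational threshold. The condition number for the solvability of a linear program can be estimated in polynomial time up to its square (times a factor linear in the dimension) and, unless P = NP, not up to any smaller power. For semi-infinite problems with bounded coefficients we also settle the qualitative question when $A$ is perturbed while $b$, $c$, or both are fixed. A fourth cause appears when $b$ is fixed.

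**Keywords** Linear programming · Linear semi-infinite programming · Conic programming · Duality gap function · Distance to ill-posedness

**Mathematics Subject Classifications** 90C05, 90C34, 90C31, 90C46, 90C60

## 1 Introduction

We consider the dual pair

$$P:\ \inf\{\langle c,x\rangle : Ax-b\in K,\ x\in C\},\qquad D:\ \sup\{\langle y,b\rangle : c-A^*y\in C^*,\ y\in\Lambda\},\tag{1}$$

where $C$ and $K$ are fixed closed convex cones and $\Lambda$ is a cone of multipliers. This format includes linear programming (LP), semidefinite programming, and linear semi-infinite programming (LSIP) with Haar's dual. The data $\theta=(A,b,c)$ range over a normed space $\Theta$, and $\Theta_{cc}$ is the set of data for which $P$ and $D$ are both consistent. In LP it is the set of solvable problems.

Goberna, Ridolfi and Vera de Serio [7] study the *duality gap function* $g$, equal to the difference of the two optimal values on $\Theta_{cc}$ and to $+\infty$ elsewhere. It is *0-stable* at $\theta$ if it vanishes near $\theta$, and *$\infty$-stable* if it is identically $+\infty$ near $\theta$. They consider LSIP in seven scenarios, according to which of $A,b,c$ may be perturbed. When $A$ is fixed, they show that $\infty$-stability means that one of $P$ and $D$ is stably inconsistent. When $A$ is perturbed, they show that this is false [7, Example 3], and they obtain only sufficient conditions.

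We show that the missing cause is the stable consistency of the *reflected data*

$$\theta^-:=(A,-b,-c).$$

Our results are the following.

- Let $r(\theta)$ be the distance from $\theta$ to $\Theta_{cc}$. Let $\mu(\theta)$ be the largest of the distances from $\theta$ to primal consistency, from $\theta$ to dual consistency, and from $\theta^-$ to $\Theta\setminus\Theta_{cc}$. Then
$$\mu(\theta)\le r(\theta)\le 6\sqrt{\mu(\theta)\,\|\theta\|}.$$
This holds in all Banach spaces, provided that $C$ and $K$ are not both subspaces, and in LSIP with bounded coefficients (Theorem 1).

- For LSIP with bounded coefficients we characterize $\infty$-stability in the four scenarios in which $A$ is perturbed (Theorem 2).

- In LP, the condition number $\|\theta\|/\operatorname{dist}(\theta,\operatorname{bd}\Theta_{cc})$ can be estimated in polynomial time up to its square, times a factor linear in the dimension. Unless P = NP, no smaller power is achievable, even with a factor exponential in the dimensions (Theorem 3).

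The interior of $\Theta_{cc}$ has been understood since Robinson [18], and the interiors of the individual duality states of LSIP are described in [8,14]. The exterior of $\Theta_{cc}$ is the interior of a union of states, and it is larger than the union of their interiors. Renegar [16,17] gave formulas for the distances to consistency and to inconsistency of $P$ and $D$ taken separately; see also [6,11], and [15] for their computation. All four of these distances can vanish while $r(\theta)$ is of the order of $\|\theta\|$.

The closest earlier results are qualitative. Nunez [13] characterized $\operatorname{bd}\Theta_{cc}$ for convex programs by the solvability of one of a list of conic systems. Hantoute and López [9], following [3], characterized the totally ill-posed LSIP problems. For finitely many variables and perturbations of all the data, Corollary 1 below thus gives a new form to a question that these papers treat by other means. On the quantitative side, Cánovas, López, Parra and Toledo [2] obtained the distance from an unsolvable LSIP problem to solvability exactly in some cases, and a lower bound in the others. Hardness results for the duality gap over prescribed boxes of data appear in [12]. To our knowledge, the description by reflection, the two-sided estimate, its computational optimality, and the characterizations with $b$ or $c$ fixed are new.

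Section 2 fixes the framework and recalls Renegar's formulas. Section 3 proves the reflection principle. Section 4 deals with partial perturbations in LSIP, and Section 5 with complexity in LP.

## 2 The dual pair and the distances to the basic partitions

We work in either of two frameworks.

**(F1)** $X$ and $Y$ are nonzero real Banach spaces, $C\subset X$ and $K\subset Y$ are closed convex cones which are not both linear subspaces, and $\Lambda=K^*$.

**(F2)** $C=X=(\mathbb R^n,\|\cdot\|_1)$, $Y=\ell_\infty(T)$ for a nonempty set $T$, $K$ is the cone of nonnegative functions, and $\Lambda=\mathbb R_+^{(T)}\subset Y^*$ is the cone of nonnegative finitely supported multipliers.

Here $K^*\subset Y^*$ and $C^*\subset X^*$ are the positive dual cones. The parameter space is $\Theta=L(X,Y)\times Y\times X^*$, with $\|\theta\|=\max\{\|A\|,\|b\|,\|c\|\}$. In (F2) we write $Ax=(a_t'x)_{t\in T}$. Then (1) is an LSIP problem with bounded coefficients together with its Haar dual, and $\|\theta\|$ is the supremum of the absolute values of all coefficients, as in [7].

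We denote by $\Pi_c,\Pi_i$ the sets of data with $P$ consistent and inconsistent, and by $\Delta_c,\Delta_i$ the corresponding sets for $D$. Thus $\Theta_{cc}=\Pi_c\cap\Delta_c$ is a cone containing $0$. The operator $x\mapsto\langle f,x\rangle u$ is written $u\otimes f$.

In both frameworks we have the standard identities

$$\operatorname{dist}(u,K)=\sup_{y\in\Lambda,\ \|y\|\le1}-\langle y,u\rangle,\qquad \operatorname{dist}(w,C^*)=\sup_{x\in C,\ \|x\|\le1}-\langle w,x\rangle.\tag{2}$$

We also use the minimax theorem [5] for a biaffine function on a product of convex sets, one of which is compact, the function being continuous in that variable. The compact set will be a ball of $\Lambda$ with the weak* topology in (F1), and a finite-dimensional set in (F2).

With $\inf\emptyset=+\infty$, define

$$\begin{aligned}
\delta_P(\theta)&=\inf\{\operatorname{dist}(Ax-\tau b,K): x\in C,\ \tau\ge0,\ \|x\|+\tau=1\},\\
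\delta_D(\theta)&=\inf\{\operatorname{dist}(\eta c-A^*y,C^*): y\in\Lambda,\ \eta\ge0,\ \|y\|+\eta=1\},\\
\rho_P(\theta)&=\inf\{\max\{\operatorname{dist}(-A^*y,C^*),-\langle y,b\rangle\}: y\in\Lambda,\ \|y\|=1\},\\
\rho_D(\theta)&=\inf\{\max\{\operatorname{dist}(Ax,K),\langle c,x\rangle\}: x\in C,\ \|x\|=1\},
\end{aligned}$$

and put $\rho=\min\{\rho_P,\rho_D\}$. Since $C=\{0\}$ and $\Lambda=\{0\}$ cannot both hold, $\rho(\theta)\le\|\theta\|$.

The next lemma is essentially due to Renegar [17]; see also [6,11]. We include a proof that covers both frameworks.

**Lemma 1 (Distances to the basic partitions)** *The distances from $\theta$ to $\Pi_c,\Delta_c,\Pi_i,\Delta_i$ are $\delta_P(\theta),\delta_D(\theta),\rho_P(\theta),\rho_D(\theta)$, respectively. In particular, $\rho(\theta)=\operatorname{dist}(\theta,\Theta\setminus\Theta_{cc})$.*

*Proof* Each of the four functions is 1-Lipschitz or identically $+\infty$. It is therefore at most the stated distance if it vanishes on the corresponding set. This is clear for $\delta_P$ and $\delta_D$.

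Suppose that $\rho_P(\theta)>\gamma>0$. For $u\in Y$, let $B_u$ be the set of $(x,\tau)\in C\times\mathbb R_+$ with $\|x\|+\tau\le\|u\|/\gamma$. By (2) and the minimax theorem,

$$\inf_{B_u}\operatorname{dist}(Ax-\tau b-u,K)=\sup_{y\in\Lambda,\ \|y\|\le1}\Big[\langle y,u\rangle-\frac{\|u\|}{\gamma}\max\{\operatorname{dist}(-A^*y,C^*),-\langle y,b\rangle\}\Big]=0.$$

Starting from $u_0=b$, choose $(x_j,\tau_j)\in B_{u_j}$ and $s_j\in K$ such that $u_{j+1}:=u_j-Ax_j+\tau_jb+s_j$ has norm at most $2^{-j}$. The sums $x=\sum x_j$ and $\tau=\sum\tau_j$ converge, and $Ax-(1+\tau)b\in K$. Hence $\theta\in\Pi_c$.

Suppose that $\rho_D(\theta)>\gamma>0$. Then $\langle c,x\rangle+(\|c\|/\gamma)\operatorname{dist}(Ax,K)\ge0$ on $C$. In (F1), the minimax theorem and weak* compactness give $y\in\Lambda$ with $c-A^*y\in C^*$. In (F2), no $x\ne0$ satisfies $Ax\ge0$ and $c'x\le0$, so $c\in\operatorname{int}A^*\Lambda$ by separation. Hence $\theta\in\Delta_c$.

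For the reverse inequalities, let $\varepsilon$ exceed the infimum in question. Take an admissible point with value below $\varepsilon$, together with $s\in K$ or $z\in C^*$ witnessing that the distance in its definition is below $\varepsilon$. In the first two cases we may assume $\tau>0$ and $\eta>0$. Choose $f\in X^*$ with $\|f\|=1$ and $\langle f,x\rangle=\|x\|$, and $h\in Y$ with $\langle y,h\rangle=\|y\|$ and $\|h\|$ arbitrarily close to 1. Then, in the four cases,

$$\begin{aligned}
&(A+u\otimes f,\ b-u,\ c)\in\Pi_c, &&\text{where } u=s-Ax+\tau b,\\
&(A-h\otimes v,\ b,\ c+v)\in\Delta_c, &&\text{where } v=z-\eta c+A^*y,\\
&(A-h\otimes(A^*y+z),\ b+\varepsilon h,\ c)\in\Pi_i,\\
&(A+(s-Ax)\otimes f,\ b,\ c-\varepsilon f)\in\Delta_i.
\end{aligned}$$

Indeed, $x/\tau$ and $y/\eta$ are feasible in the first two cases, and $y$ and $x$ certify inconsistency in the last two. Each perturbation has norm at most $\varepsilon\max\{1,\|h\|\}$. □

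## 3 The exterior of $\Theta_{cc}$

Put

$$r(\theta)=\operatorname{dist}(\theta,\Theta_{cc}),\qquad \mu(\theta)=\max\{\delta_P(\theta),\ \delta_D(\theta),\ \rho(\theta^-)\}.$$

Thus $r(\theta)$ is the radius of the largest open ball around $\theta$ on which $g\equiv+\infty$.

### 3.1 Reflection and two-sided corrections

**Lemma 2 (Reflection)** *If $\theta^-\in\operatorname{int}\Theta_{cc}$, then $\theta\notin\Theta_{cc}$.*

*Proof* Suppose that $\theta\in\Theta_{cc}$. The convex cone $A(C)-K$ contains $b$ and has $-b$ in its interior, so it equals $Y$. In the same way, $A^*\Lambda+C^*=X^*$. The latter equality gives

$$x\in C,\ Ax\in K\ \Longrightarrow\ x=0.\tag{3}$$

Given $k\in K$, choose $x\in C$ with $Ax-k\in K$. Then $Ax\in K$, so $x=0$ and $-k\in K$. Given $x_0\in C$, choose $x\in C$ with $Ax+Ax_0\in K$. By (3), $-x_0=x\in C$. Thus $K$ and $C$ are both subspaces, which is excluded. □

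To bound $r$ from above we must repair $P$ and $D$ with the same perturbation. We use a rank-two correction familiar from backward error analysis [10] and from the correction of dual pairs of linear programs [4].

**Lemma 3 (Two-sided correction)** *Let $M:U\to V$ be a bounded operator between normed spaces. Let $x\in U\setminus\{0\}$, $y\in V^*\setminus\{0\}$, $s\in V$ and $w\in U^*$ satisfy $\langle y,s\rangle=\langle w,x\rangle$. Put*

$$\alpha=\frac{\|s-Mx\|}{\|x\|},\qquad \beta=\frac{\|w-M^*y\|}{\|y\|}.$$

*For every $\gamma>\alpha+\beta+\min\{\alpha,\beta\}$ there is an operator $M_1$ with $M_1x=s$, $M_1^*y=w$ and $\|M_1-M\|<\gamma$.*

*Proof* Let $u=s-Mx$, $v=w-M^*y$ and $\kappa=\langle y,u\rangle=\langle v,x\rangle$. Then $|\kappa|\le\|x\|\|y\|\min\{\alpha,\beta\}$. Choose $f$ with $\langle f,x\rangle=1$ and $\|f\|=1/\|x\|$, and $h$ with $\langle y,h\rangle=1$ and $\|h\|$ close enough to $1/\|y\|$. Take $M_1=M+u\otimes f+h\otimes v-\kappa\,h\otimes f$. □

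The only obstruction to such a correction is the scalar equation $\langle y,s\rangle=\langle w,x\rangle$. The next lemma enforces it, and it is the source of the square root.

**Lemma 4** *Let $\varepsilon>0$, $\tau\ge0$, $\omega\ge-\varepsilon$, $\sigma>0$ and $|\sigma-\tau\omega|\le2\varepsilon$. There is $t$ with $|t|\le\varepsilon+\sqrt{2\varepsilon}$ such that $\tau+t>0$ and $(\tau+t)(\omega+t)=\sigma$.*

*Proof* Let $t$ be the larger root of the equation. Then $\tau+t>0$, $\omega+t>0$, and $t^2+(\tau+\omega)t=\sigma-\tau\omega$. If $t\ge0$, then $t^2-\varepsilon t\le2\varepsilon$, which gives the bound. If $t<0$, then $\tau,\omega>|t|$, so $t^2<|t|(\tau+\omega-|t|)=\tau\omega-\sigma\le2\varepsilon$. □

### 3.2 The distance to primal-dual consistency

**Theorem 1 (Reflection principle)** *In the frameworks (F1) and (F2), every $\theta\in\Theta$ satisfies*

$$\mu(\theta)\le r(\theta)\le6\sqrt{\mu(\theta)\,\|\theta\|}.\tag{4}$$

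*Proof* Lemma 1 gives $r\ge\max\{\delta_P,\delta_D\}$. If $\|\theta_1-\theta\|<\rho(\theta^-)$, then $\theta_1^-\in\operatorname{int}\Theta_{cc}$, so $\theta_1\notin\Theta_{cc}$ by Lemma 2. This proves the first inequality.

For the second one, we may assume by homogeneity that $\|\theta\|=1$. Then $r(\theta)\le1$, so we may also assume that $\mu(\theta)<1/36$. Fix $\varepsilon\in(\mu(\theta),1/36)$. We show that $r(\theta)\le6\sqrt\varepsilon$. At least one of the following two cases holds.

*Case 1: $\delta_P(\theta)<\varepsilon$ and $\rho_P(\theta^-)<\varepsilon$.* There are $x\in C$, $\tau\ge0$, $s\in K$, $y\in\Lambda$ and $z\in C^*$ with

$$\|x\|+\tau=\|y\|=1,\quad \|Ax-\tau b-s\|<\varepsilon,\quad \|A^*y+z\|<\varepsilon,\quad \omega:=-\langle y,b\rangle>-\varepsilon.$$

The number $\sigma:=\langle y,s\rangle+\langle z,x\rangle$ is nonnegative, and we may assume that it is positive. Indeed, if $K$ is not a subspace, (2) provides $s_0\in K$ and $y_0\in\Lambda$ with $\langle y_0,s_0\rangle>0$. We add small positive multiples of them to $s$ and $y$ and renormalize, which preserves the strict inequalities. If $C$ is not a subspace, we do the same with $x$ and $z$.

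Since

$$\sigma-\tau\omega=\langle y,s-Ax+\tau b\rangle+\langle A^*y+z,x\rangle,$$

Lemma 4 applies. It gives $\tau_1=\tau+t>0$ and $\omega_1=\omega+t$ with $\tau_1\omega_1=\sigma$ and $|t|<1.6\sqrt\varepsilon$.

Give $X\times\mathbb R$ the sum norm, and identify $(A,b)$ with the operator $M(\xi,\lambda)=A\xi-\lambda b$. This identification is isometric, and $M^*y=(A^*y,\omega)$. For small $\eta>0$ put

$$w=\big(\eta c-z,\ \omega_1-\eta\langle c,x\rangle/\tau_1\big).$$

Then $\langle w,(x,\tau_1)\rangle=\sigma-\langle z,x\rangle=\langle y,s\rangle$. We apply Lemma 3 to $(x,\tau_1)$, $y$, $s$ and $w$. For $\eta$ small enough,

$$\alpha\le\frac{\varepsilon+|t|}{1-|t|}<2.5\sqrt\varepsilon,\qquad \beta\le\max\{\varepsilon,|t|\}+O(\eta)<1.6\sqrt\varepsilon.$$

We obtain $(A_1,b_1)$ within $6\sqrt\varepsilon$ of $(A,b)$ such that $A_1x-\tau_1b_1=s$ and $\eta c-A_1^*y=z$. Hence $x/\tau_1$ and $y/\eta$ are feasible for $(A_1,b_1,c)$.

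*Case 2: $\delta_D(\theta)<\varepsilon$ and $\rho_D(\theta^-)<\varepsilon$.* Now there are $x\in C$, $s\in K$, $y\in\Lambda$, $\eta\ge0$ and $z\in C^*$ with

$$\|y\|+\eta=\|x\|=1,\quad \|\eta c-A^*y-z\|<\varepsilon,\quad \|Ax-s\|<\varepsilon,\quad \omega:=\langle c,x\rangle>-\varepsilon.$$

As before, we may assume that $\sigma:=\langle y,s\rangle+\langle z,x\rangle>0$. Since

$$\sigma-\eta\omega=\langle y,s-Ax\rangle+\langle z+A^*y-\eta c,x\rangle,$$

Lemma 4 gives $\eta_1=\eta+t>0$ and $\omega_1=\omega+t$ with $\eta_1\omega_1=\sigma$ and $|t|<1.6\sqrt\varepsilon$.

Give $Y\times\mathbb R$ the maximum norm, and identify $(A,c)$ isometrically with the operator $M\xi=(A\xi,-\langle c,\xi\rangle)$. For small $\tau>0$ put

$$\hat s=\big(s+\tau b,\ -\omega_1-\tau\langle y,b\rangle/\eta_1\big).$$

Then $\langle(y,\eta_1),\hat s\rangle=\langle-z,x\rangle$. Lemma 3 applies to $x$, $(y,\eta_1)$, $\hat s$ and $-z$, with the above bounds for $\alpha$ and $\beta$ interchanged. We obtain $(A_1,c_1)$ within $6\sqrt\varepsilon$ of $(A,c)$ such that $A_1x-\tau b=s$ and $\eta_1c_1-A_1^*y=z$. Hence $x/\tau$ and $y/\eta_1$ are feasible for $(A_1,b,c_1)$. □

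**Corollary 1 (Characterization of $\infty$-stability)** *In the frameworks (F1) and (F2),*

$$\operatorname{int}(\Theta\setminus\Theta_{cc})=\operatorname{int}\Pi_i\ \cup\ \operatorname{int}\Delta_i\ \cup\ \{\theta:\theta^-\in\operatorname{int}\Theta_{cc}\}.$$

*Proof* By (4), $r(\theta)>0$ if and only if $\mu(\theta)>0$. Apply Lemma 1. □

The assumption on the cones is needed. If $C=X=Y$, $K=\{0\}$ and $A$ is invertible, then $\theta$ and $\theta^-$ both belong to $\operatorname{int}\Theta_{cc}$.

*Example 1* Consider $\inf\{-x: x\ge0,\ \lambda x\ge1\}$. It is inconsistent for $\lambda\le0$ and unbounded for $\lambda>0$. At $\lambda=0$ the four distances of Lemma 1 all vanish. The reflected problem $\inf\{x: x\ge0,\ \lambda x\ge-1\}$ belongs to $\operatorname{int}\Theta_{cc}$ for every $\lambda$. So this family passes from inconsistent to unbounded problems without meeting $\operatorname{cl}\Theta_{cc}$.

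The next example shows that the exponent in (4) cannot be improved, and that the constant 6 cannot be lowered below $1/2$.

*Example 2* For $0<\varepsilon\le1/2$ consider, in (F2),

$$\inf\{-x_2:\ x_1\ge\varepsilon,\ -x_1\ge\varepsilon,\ x_2\ge\varepsilon,\ \varepsilon x_2\ge-1\}.$$

Here $\|\theta\|=1$. The vectors $x=(0,1)$ and $y=(\frac12,\frac12,0,0)$ give $\delta_P=\delta_D=0$. The vector $y=(\frac12,\frac12,0,\varepsilon)/(1+\varepsilon)$ gives $\rho_P(\theta^-)\le\varepsilon^2$. Thus $\mu(\theta)\le\varepsilon^2$.

Let $x$ be feasible for data $(A_1,b_1,c_1)$ within $\varepsilon/2$ of $\theta$. The first three constraints give $x\ne0$, $|x_1|\le\|x\|_1/4$ and $x_2\ge-\|x\|_1/4$. Hence $x_2\ge\frac34\|x\|_1$. It follows that $A_1x\ge0$ and $c_1'x<0$, so the perturbed dual is inconsistent. Therefore $r(\theta)\ge\varepsilon/2$.

### 3.3 The condition number

For $\theta\ne0$, the condition number of the question whether $\theta\in\Theta_{cc}$ is

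$$\operatorname{cond}(\theta)=\|\theta\|/\operatorname{dist}(\theta,\operatorname{bd}\Theta_{cc}).$$

Put $\nu(\theta)=\max\{\delta_P(\theta),\delta_D(\theta),\rho(\theta),\rho(\theta^-)\}$. Then

$$\operatorname{cond}(\theta)\le\frac{\|\theta\|}{\nu(\theta)}\le36\operatorname{cond}(\theta)^2.\tag{5}$$

Outside $\Theta_{cc}$ we have $\nu=\mu$, and (5) is (4). On $\Theta_{cc}$ we have $\nu(\theta)=\rho(\theta)=\operatorname{dist}(\theta,\operatorname{bd}\Theta_{cc})\le\|\theta\|$, and (5) is immediate.

Consequently, condition-based bounds for feasibility algorithms, such as those of [17], carry over to primal-dual consistency. This includes data, like those of Example 1, for which both feasibility problems are ill-posed.

**Corollary 2** *Suppose that the consistency of $P$ and of $D$ can be decided in at most $F(\|\theta\|/\operatorname{dist}(\theta,\operatorname{bd}\Pi_c))$ and $F(\|\theta\|/\operatorname{dist}(\theta,\operatorname{bd}\Delta_c))$ steps, respectively, where $F$ is nondecreasing. Then, for $\theta\notin\operatorname{bd}\Theta_{cc}$, membership in $\Theta_{cc}$ can be decided with at most $4F(36\operatorname{cond}(\theta)^2)$ such steps.*

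*Proof* Run the two algorithms on $\theta$ and on $\theta^-$ in parallel. Answer yes if both problems of $\theta$ are found consistent. Answer no if one of them is found inconsistent, or if both problems of $\theta^-$ are found consistent. The last answer is correct because Lemma 2, applied to $\theta^-$, gives $\theta\notin\operatorname{int}\Theta_{cc}$. By (5), the runs corresponding to the largest term in $\nu(\theta)$ end within the stated time, and they produce an answer. □

## 4 Partial perturbations in linear semi-infinite programming

In this section we work in (F2) and write $\theta=(a,b,c)$. As in [7], $\operatorname{cone}(a)$ and $\operatorname{conv}(a)$ are the convex conical hull and the convex hull of $\{a_t:t\in T\}$, and $\operatorname{cone}(a,b)$ is the convex conical hull of $\{(a_t,b_t):t\in T\}$. Put $R=\{d: a_t'd\ge0\ \forall t\in T\}$. By separation,

$$\operatorname{int}\operatorname{cone}(a)=\{u: u'd>0\ \ \forall d\in R\setminus\{0\}\}.\tag{6}$$

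Consider the following conditions:

**(E1)** $(0_n,1)\in\operatorname{int}\operatorname{cone}(a,b)$.

**(E2)** $0_n\notin\operatorname{cl}\operatorname{conv}(a)$ and $c\notin\operatorname{cl}\operatorname{cone}(a)$.

**(E3)** $-c\in\operatorname{int}\operatorname{cone}(a)$, and $\inf_t(a_t'\bar x+b_t)>0$ for some $\bar x\in\mathbb R^n$.

**(E4)** $\sup_tb_t>0$, $\operatorname{cone}(a)\ne\mathbb R^n$, and $\{-c\}\cup\operatorname{cl}\{a_t:b_t<0\}\subset\operatorname{int}\operatorname{cone}(a)$.

**Lemma 5** *Conditions (E1), (E2) and (E3) are equivalent to $\delta_P(\theta)>0$, $\delta_D(\theta)>0$ and $\rho(\theta^-)>0$, respectively.*

*Proof* By compactness, $\delta_P(\theta)=0$ if and only if

$$a_t'x\ge\tau b_t\ \ \forall t\in T,\quad\text{for some }(x,\tau)\ne0\text{ with }\tau\ge0.\tag{7}$$

By separation, (7) is the negation of (E1).

Next, $\delta_D(\theta)$ is the distance from $0_n$ to the convex hull of the $a_t$ and $-c$. It is positive if and only if some $x$ has $\inf_ta_t'x>0$ and $c'x<0$. This implies (E2). Conversely, (E2) gives $x^1$ with $\inf_ta_t'x^1>0$ and $x^2\in R$ with $c'x^2<0$, and we take $x=x^1+\lambda x^2$ with $\lambda$ large.

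Finally, $\rho_D(\theta^-)>0$ is the first part of (E3), by (6). The inequality $\rho_P(\theta^-)>0$ says that the compact set $\operatorname{cl}\operatorname{conv}\{(a_t,b_t):t\in T\}$ misses $\{0_n\}\times\mathbb R_-$. Equivalently, $\inf_t(a_t'x+\tau b_t)>0$ for some $x$ and some $\tau\ge0$. Since $b$ is bounded, we may take $\tau>0$, which gives the second part of (E3). □

**Theorem 2 (The exterior of $\Theta_{cc}$ in LSIP)** *Let $a$ and $b$ be bounded. Table 1 gives necessary and sufficient conditions for the $\infty$-stability of $g$ at $(a,b,c)$ in each scenario in which $a$ is perturbed. The scenarios are numbered as in [7].*

| Scenario | Perturbable data | Characterization of $\infty$-stability |
|---|---|---|
| 1 | $(a,b,c)$ | (E1), (E2) or (E3) |
| 2 | $(a,b)$ | (E1), (E2) or (E3) |
| 3 | $(a,c)$ | (E1), (E2), (E3) or (E4) |
| 5 | $a$ | (E1), (E2), (E3) or (E4) |

Table 1

*Proof* Scenario 1 follows from Theorem 1 and Lemma 5. Hence each of (E1)–(E3) is sufficient in every scenario.

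*Sufficiency of (E4) when $b$ is fixed.* Let $R_+=\{d:a_t'd\ge0\text{ whenever }b_t\ge0\}$, a convex cone containing $R$. By (E4) and (6), $R\ne\{0\}$ and

$$c'd<0\quad\text{and}\quad\inf\{a_t'd:b_t<0\}>0\qquad\text{for all }d\in R\setminus\{0\}.\tag{8}$$

Since $a$ is bounded, it follows that $R\setminus\{0\}$ is open and closed in $R_+\setminus\{0\}$. The latter set is connected unless $R_+$ is a line. So either $R_+=R$ or $R_+$ is a line.

Suppose that $(a^k,b,c^k)\to\theta$, with $(a^k,b,c^k)\in\Theta_{cc}$, and take primal feasible points $x^k$. Fix $t_1$ with $b_{t_1}>0$. Then $x^k\ne0$, and along a subsequence $x^k/\|x^k\|\to d\in R_+$.

We claim that $d\in R$. This is clear if $R_+=R$. If $R_+$ is a line, then $a_{t_1}'d=0$, so the constraint $t_1$ forces $\|x^k\|\to\infty$. Dividing each constraint by $\|x^k\|$ then gives $d\in R$.

By (8), for large $k$ we have $(c^k)'x^k<0$, and $(a_t^k)'x^k\ge0$ for all $t$ with $b_t<0$. The last inequality holds for the other indices by feasibility. So the dual problem is inconsistent, a contradiction.

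*Necessity.* Assume that (E1)–(E3) all fail. In particular, (7) holds.

Let $c=0$, so that $D$ is consistent for every $a$. If $\tau>0$ in (7), then $P$ is consistent. If $\tau=0$, then $P$ becomes consistent when each $a_t$ is replaced by $a_t+\varepsilon x$, for any $\varepsilon>0$. So $g$ is not $\infty$-stable in any of the four scenarios.

Let $c\ne0$. If $(a^k,b^k,c^k)\in\Theta_{cc}$ tends to $\theta$, choose invertible matrices $G_k\to I$ with $G_kc^k=c$. Then $((G_ka_t^k)_t,b^k,c)$ belongs to $\Theta_{cc}$ and also tends to $\theta$. Thus $\infty$-stability is the same in scenarios 1 and 2, and the same in scenarios 3 and 5. It remains to derive (E4) from $\infty$-stability in scenario 3.

- If $b\le0$, then $0_n$ is feasible for every $a$, and $\delta_D(\theta)=0$ contradicts $\infty$-stability. So $\sup_tb_t>0$.
- If $\operatorname{cone}(a)=\mathbb R^n$, then $D$ is consistent and $\tau>0$ in (7), whence $\theta\in\Theta_{cc}$. So $\operatorname{cone}(a)\ne\mathbb R^n$.
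- If $\rho_D(\theta^-)=0$, then Case 2 in the proof of Theorem 1 applies for every small $\varepsilon$, and it leaves $b$ unchanged. So $\rho_D(\theta^-)>0$, that is, $-c\in\operatorname{int}\operatorname{cone}(a)$.

Since (E3) fails, we now have $\rho_P(\theta^-)=0$. Hence there are finitely supported probability vectors $y^j$ with

$$\sum_ty_t^ja_t\to0,\qquad\limsup_j\sum_ty_t^jb_t\le0.\tag{9}$$

Suppose that $\operatorname{cl}\{a_t:b_t<0\}\not\subset\operatorname{int}\operatorname{cone}(a)$. By (6), there is $d\in R$ with $\|d\|_2=1$ and $\inf\{a_t'd:b_t<0\}=0$. Fix $\gamma\in(0,1)$ and an index $t_0$ with $b_{t_0}<0$ and $a_{t_0}'d\le\gamma$.

Since $d\in R$, (9) shows that the $y^j$-mass of $\{t:a_t'd>\gamma\}$ tends to 0. We delete these indices and renormalize, which preserves (9) because the data are bounded. Let $y$ be $(1-\gamma)y^j$ plus a mass $\gamma$ at $t_0$. For $j$ large,

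$$\beta:=\sum_ty_tb_t<0,\qquad \bar a:=\sum_ty_ta_t\ \text{ satisfies }\ \|\bar a\|_2\le\gamma\big(1+\sup_t\|a_t\|_2\big).$$

For small $\lambda>0$ define

$$a_t^1=\begin{cases}(I-dd')(a_t-\bar a)+\lambda(b_t-\beta)d+\lambda^2c,&y_t>0,\\ a_t+\lambda b_td,&y_t=0.\end{cases}$$

Then $\sum_ty_ta_t^1=\lambda^2c$, so the perturbed dual is consistent. The point $d/\lambda$ is primal feasible, because $(a_t^1)'d/\lambda-b_t$ equals $-\beta+\lambda c'd>0$ if $y_t>0$, and $a_t'd/\lambda\ge0$ otherwise. Finally, $\sup_t\|a_t^1-a_t\|_\infty=O(\gamma+\lambda)$, with a constant depending only on $\theta$. This contradicts $\infty$-stability, so (E4) holds. □

*Example 3* The data of [7, Example 3] satisfy (E3), with $\bar x=1$. The problem

$$\inf\{-x_2:\ x_1\ge0,\ -x_1\ge0,\ x_2\ge1\}$$

satisfies (E4) and none of (E1)–(E3). So $g$ is $\infty$-stable there in scenarios 3 and 5, but not in scenarios 1 and 2.

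*Remark 1* Boundedness cannot be dropped from Theorem 2. Minimize $-x_2$ subject to $\pm x_1\ge1$, $x_2\ge1$, and $x_2\ge-j$ for all $j\in\mathbb N$. None of (E1)–(E3) holds. Yet the argument of Example 2 shows that no data within distance $1/4$ belong to $\Theta_{cc}$.

## 5 The distance to solvability in linear programming

We now take (F2) with $|T|=m<\infty$ and rational data. Complexity refers to the Turing model.

### 5.1 Computing the condition number

Each of the four distances in Lemma 1 can be estimated within a factor $n+1$ by linear programming, as we recall below. One might expect the same for $r$, through a quantity better chosen than $\mu$. The following construction shows that this would imply P = NP.

Let $\varphi$ be a Boolean formula in conjunctive normal form with $k\ge3$ variables, in which every clause has three literals on distinct variables. Satisfiability of such formulas is NP-complete. We use real variables $\xi=(v,h,u,w)\in\mathbb R\times\mathbb R\times\mathbb R^k\times\mathbb R^k$, and identify the two literals of the $i$-th Boolean variable with the linear forms $u_i$ and $h-u_i$. For $0<\varepsilon\le1/(2k)$, let $\theta_{\varphi,\varepsilon}$ be the data of the problem of minimizing $-h$ subject to

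$$\begin{aligned}
&\text{(a)}\quad v\ge\varepsilon,\quad -v\ge\varepsilon,\\
&\text{(b)}\quad \ell\ge\varepsilon&&\text{for each literal }\ell,\\
&\text{(c)}\quad \ell_1+\ell_2+\ell_3-h\ge\varepsilon&&\text{for each clause }\ell_1\vee\ell_2\vee\ell_3,\\
&\text{(d)}\quad \varepsilon\ell-w_i\ge\varepsilon&&\text{for each }i\text{ and both literals }\ell\text{ of variable }i,\\
&\text{(e)}\quad w_1+\dots+w_k\ge-1.
\end{aligned}$$

Note that $1\le\|\theta_{\varphi,\varepsilon}\|\le2$. The use of $\sum_i\min\{u_i,h-u_i\}$ to detect Boolean points is standard in bilevel programming [1]. Here it is combined with the two scales of Example 2.

**Lemma 6** *Let $\theta=\theta_{\varphi,\varepsilon}$. Then:*

*(i) $r(\theta)>0$.*

*(ii) If $\varphi$ is satisfiable, then $r(\theta)\le7k\varepsilon^2$.*

*(iii) If $\varphi$ is not satisfiable, then $r(\theta)\ge\varepsilon/(100k^2)$.*

*Proof* (i) The point with $v=0$, $u_i=h/2$, $w_i=\varepsilon h/4$ and $h$ large satisfies $A\xi+b>0$. If $A\xi\ge0$, then $h\ge0$, and $h=0$ forces $\xi=0$. So (E3) holds.

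(ii) Fix a satisfying assignment, and let $f_i$ be the literal of variable $i$ that it makes false. Add $-6\varepsilon^2\sum_if_i-\varepsilon^4h$ to the left-hand side of $v\ge\varepsilon$. Add $\varepsilon^2h$ to the left-hand sides in (b) and (c). No coefficient changes by more than $7k\varepsilon^2$.

The point determined by

$$v=-\varepsilon,\qquad h=\varepsilon^{-3},\qquad f_i=-\frac1{2k\varepsilon},\qquad w_i=-\frac1k$$

is feasible for the new problem. Indeed, (a) and (e) hold with equality. Every true literal has value at least $h$, so the new left-hand sides in (b) and (c) are at least $1/\varepsilon-1/(k\varepsilon)\ge\varepsilon$. Those in (d) are at least $1/(2k)\ge\varepsilon$.

At every feasible point, (d) and (e) give $\varepsilon\sum_if_i\ge-1$. Adding the two constraints in (a) then gives $\varepsilon^4h\le4\varepsilon$. The new problem is thus consistent and bounded, so it belongs to $\Theta_{cc}$.

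(iii) Put $\alpha=\varepsilon/(100k^2)$. Let $(A_1,b_1,c_1)$ be within $\alpha$ of $\theta$, and let $\xi=(v,h,u,w)$ satisfy $A_1\xi\ge b_1$. We construct $\hat\xi$ with $A_1\hat\xi\ge0$ and $c_1'\hat\xi<0$. This shows that the perturbed dual is inconsistent.

*The size of $\xi$.* Put $e=\alpha\|\xi\|_1$ and $q_i=\min\{u_i,h-u_i\}$. At $\xi$, the unperturbed left-hand sides in (a)–(d) are at least $\varepsilon-\alpha-e$. Adding the two in (a) gives $e\ge\varepsilon/2$. Moreover,

$$|v|\le e,\qquad -e\le u_i\le h+e,\qquad w_i\le\varepsilon q_i+e,\qquad \sum_iw_i\ge-2-e.$$

Using $q_i\le h/2$, $\|w\|_1=2\sum_iw_i^+-\sum_iw_i$ and $2\le4e/\varepsilon$, we obtain

$$\|\xi\|_1\le(2k+1)|h|+(3k+2+4/\varepsilon)e\le(2k+1)|h|+\tfrac1{100}\|\xi\|_1.$$

Hence $\|\xi\|_1\le3k|h|$ and $0<e\le\varepsilon|h|/(32k)$. Since $h\ge-2e$, it follows that $h>0$. Put $\kappa=\varepsilon h/(32k)$, so that $e\le3kh\alpha\le\kappa$.

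*Use of unsatisfiability.* For each $i$, declare false one literal of variable $i$ whose value at $\xi$ is $q_i$. Some clause has three false literals. By (c), the sum of these three numbers $q_i$ is at least $h-\kappa$. The remaining $q_i$ are at least $-\kappa$. Therefore $\sum_iq_i\ge h-k\kappa\ge31h/32$.

Let $w_i^*=\varepsilon q_i-8\kappa$ and $\xi^*=(v,h,u,w^*)$. Since $|w_i^*|\le h/2$, we also have $\|\xi^*\|_1\le3kh$. So, on the segment $[\xi,\xi^*]$, each perturbed linear form differs from the unperturbed one by at most $\kappa$.

It follows that the perturbed objective is negative on this segment. The perturbed left-hand sides in (d) are positive at both ends, hence on the whole segment. If $L$ denotes the perturbed left-hand side in (e), then

$$L(\xi^*)\ge31k\kappa-8k\kappa-\kappa\ge22k\kappa.$$

*The direction $\hat\xi$.* If $L(\xi)\ge0$, take $\hat\xi=\xi$. Otherwise let $\hat\xi=\xi+\lambda(\xi^*-\xi)$, where $\lambda\in(0,1)$ is chosen so that $L(\hat\xi)=0$. Only (a)–(c) remain to be checked.

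Put $H=L(\xi^*)-L(\xi)$. Then $H\ge22k\kappa$ and $\lambda H=-L(\xi)\le1+\alpha$. Since $w_i^*-w_i\ge-9\kappa$ for all $i$,

$$\|w^*-w\|_1\le\sum_i(w_i^*-w_i)+18k\kappa\le2H+\alpha\|w^*-w\|_1.$$

Thus $\|\hat\xi-\xi\|_1\le2(1+\alpha)/(1-\alpha)\le3$. The points $\xi$ and $\hat\xi$ differ only in $w$, which does not occur in the unperturbed constraints (a)–(c). So the perturbed left-hand sides of these constraints are at least $\varepsilon-\alpha-3\alpha>0$ at $\hat\xi$. □

**Theorem 3 (The exponent 2 is optimal)** *Consider LP problems with rational data $\theta\ne0$, $m$ constraints and $n$ variables.*

*(i) One can compute in polynomial time a number $\Gamma\in\mathbb Q\cup\{+\infty\}$ such that*

$$\operatorname{cond}(\theta)\le\Gamma\le36(n+1)\operatorname{cond}(\theta)^2.$$

*(ii) Let $1\le\gamma<2$ and let $p$ be a polynomial. Unless P = NP, no polynomial-time algorithm computes, for every $\theta$ with $\operatorname{cond}(\theta)<\infty$, a rational number $\Gamma$ such that*

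$$\operatorname{cond}(\theta)\le\Gamma\le2^{p(m+n)}\operatorname{cond}(\theta)^\gamma.$$

*Proof* (i) The norm $\|y\|_1$ is linear on $\mathbb R_+^m$, so $\delta_D(\theta)$, $\rho_P(\theta)$ and $\rho_P(\theta^-)$ are optimal values of linear programs. In the definitions of $\delta_P$ and $\rho_D$, replace the normalizations by $\|(x,\tau)\|_\infty=1$ and $\|x\|_\infty=1$. This multiplies each infimum by a factor between 1 and $n+1$. As in [15], each new infimum is found by solving one linear program for each relevant facet of the cube.

In this way we compute $\tilde\nu$ with $\nu(\theta)\le\tilde\nu\le(n+1)\nu(\theta)$. By (5), $\Gamma=(n+1)\|\theta\|/\tilde\nu$ has the required property.

(ii) Given $\varphi$, the dimensions $m,n$ of $\theta_{\varphi,\varepsilon}$ do not depend on $\varepsilon$. Choose $\varepsilon=2^{-N}\le1/(2k)$, with $N$ polynomially bounded in the size of $\varphi$, such that

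$$\varepsilon^{\gamma-2}>7k\,2^{p(m+n)}(200k^2)^2.$$

By Lemma 6, $\operatorname{cond}(\theta_{\varphi,\varepsilon})$ is finite. If $\varphi$ is satisfiable, then $\Gamma\ge1/(7k\varepsilon^2)$. Otherwise,

$$\Gamma\le2^{p(m+n)}(200k^2/\varepsilon)^\gamma<1/(7k\varepsilon^2).$$

So $\Gamma$ decides the satisfiability of $\varphi$. □

Thus $\log\operatorname{cond}(\theta)$, which measures the number of digits of the data needed to decide solvability, can be approximated in polynomial time within a factor 2, up to an additive term $O(\log(n+1))$. No smaller factor is possible unless P = NP.

### 5.2 Recognizing $\infty$-stability

**Corollary 3** *In LP, the $\infty$-stability of $g$ can be decided in polynomial time in each of the seven scenarios.*

*Proof* If $a$ is fixed, then $\Theta_{cc}$ is closed, and it suffices to test the consistency of $P$ and $D$. Otherwise we use Table 1. Conditions (E1)–(E3) are decided by Lemma 5 and the linear programs in the proof of Theorem 3(i). For (E4), note that $u\in\operatorname{int}\operatorname{cone}(a)$ if and only if $\rho_D(a,b,u)>0$. Apply this test to $u=0_n$, to $u=-c$, and to each $a_t$ with $b_t<0$. □

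In the models of [7, Section 5.1], only some entries of the matrix may be uncertain. Corollary 3 does not extend to arbitrary sets of uncertain entries, unless P = NP.

**Proposition 1** *If the set of perturbable entries is part of the input, deciding $\infty$-stability in LP is coNP-hard, even when all these entries lie in one row of $A$.*

*Proof* With the notation of Section 5.1, minimize $-h$ over $(h,u,w)$ subject to

$$h\ge1,\qquad \ell\ge0,\qquad \ell_1+\ell_2+\ell_3-h\ge0,\qquad \ell-w_i\ge0,\qquad \sum_iw_i-h\ge-1,$$

where the three middle families are indexed as (b), (c) and (d). Add the constraint $0\ge0$, and allow perturbations only of its coefficients of $h$ and $u$.

If $\varphi$ is satisfiable, perturb this constraint to $-\varepsilon\sum_if_i\ge0$, where the $f_i$ are the false literals of a satisfying assignment. This assignment gives a feasible point with $h=1$ and $w=0$. Every feasible point satisfies $h\le1+\sum_if_i\le1$. So the perturbed problem is solvable for every $\varepsilon>0$.

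If $\varphi$ is not satisfiable, let $(h,u,w)$ be feasible for some perturbation, and put $q_i=\min\{u_i,h-u_i\}$. As in Lemma 6, $\sum_iq_i\ge h$. Then $(h,u,q)$ is a recession direction with negative cost, so the dual is inconsistent. Hence $g$ is $\infty$-stable if and only if $\varphi$ is not satisfiable. □
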